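# Bagged equilibria: The minimax rate of stochastic saddle point problems and variational inequalities in every geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium of a sampled game can be far from an equilibrium of the game that generated the sample. The known remedies, mirror descent and regularization, rely on a uniformly convex potential, and in some geometries their guarantees are far from optimal. We determine the minimax rate of stochastic convex–concave saddle point problems and stochastic monotone variational inequalities, for every compact convex feasible set and every symmetric convex set of gradients. Up to universal constants, it is the Rademacher complexity of linear functions. The error is the strong gap, in which the opponent best-responds to the learner's output. The rate is attained by averaging arbitrary solutions of half-sample problems, with no regularizer and no tuning. It also holds with sub-Gaussian deviations, and for the classical bootstrap.

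As a consequence, a zero-sum matrix game can be learned from $O((v_1+v_2)/\varepsilon^2)$ sampled payoff matrices, where $v_1$ and $v_2$ are VC dimensions attached to the two players separately. The result depends on each sampled game being zero-sum. For general-sum samples, we show that no sample size independent of the number of actions yields even a coarse correlated equilibrium, in a geometry where zero-sum samples need only $O(1/\varepsilon^2)$.

**Keywords:** Bagging, duality gap, minimax rate, monotone variational inequalities, Rademacher complexity, zero-sum games.

## 1 Introduction

Distributionally robust learning, learning under expectation constraints, and the analysis of simulated games all lead to problems of the form
$$
\min_{x\in X}\max_{y\in Y}F(x,y),\qquad F(x,y)=\mathbb E f(x,y;z).
$$
Each $f(\cdot,\cdot;z)$ is convex–concave, and the law of $z$ is known only through an i.i.d. sample $z_1,\dots,z_n$. An estimate is judged by its duality gap
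$$
\mathrm{Gap}(\hat x,\hat y)=\max_{y}F(\hat x,y)-\min_xF(x,\hat y).
$$
The best responses are chosen after the estimate is known, so they depend on the sample. For this reason the criterion is called the *strong* gap.

The geometry of the problem consists of the feasible set $W=X\times Y$ and a set $G$ containing the gradients. If the losses are linear, the difficulty of learning is measured by
$$
R_n=\sup_{g_1,\dots,g_n\in G}\ \mathbb E\max_{w\in W}\frac1n\sum_{i=1}^n\sigma_i\langle g_i,w\rangle, \tag{1}
$$
where the $\sigma_i$ are independent uniform signs.

For convex–concave losses, the two standard methods can miss this benchmark by an unbounded factor. Consider a zero-sum game in which each player picks one of $K$ ordered actions, such as a bid or a stopping time. Suppose every sampled payoff lies in $[0,1]$ and is unimodal in each action separately. Then $R_n=O(n^{-1/2})$ for all $K$. An equilibrium of the empirical game can nevertheless have constant gap until $n$ is of order $\log K$. No-regret methods have worst-case average regret of order $\sqrt{\log K/n}$, so their guarantee has the same defect. This leads to the question we study:

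> *In a general geometry, is learning an equilibrium harder than learning with linear losses?*

We show that it is not, for saddle point problems and more generally for monotone variational inequalities. The learner is bagging (Breiman, 1996): solve the empirical problem on random halves of the sample and average the solutions. Our contributions are as follows.

1. First, we prove that the minimax expected strong gap lies between $R_n/6$ and $8R_n$ in every geometry. The upper bound holds however the solver chooses among empirical solutions.

2. Second, we show that overlap between subsamples is essential. On Euclidean balls, $B$ bags give the sharp rate $n^{-1/2}+B^{-1/2}$. Averaging over disjoint blocks cannot beat $n^{-1/4}$.

3. Third, we bound the sample complexity of zero-sum matrix games by VC dimensions. In the unimodal example, $O(1/\varepsilon^2)$ samples suffice for every $K$.

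4. Fourth, we prove that this independence of $K$ fails for general-sum samples whose losses have bounded variation in each player's own action, even when the mean game is zero-sum.

5. Lastly, we extend the upper bound to high probability, to the classical bootstrap, and to gradients with only two moments.

### Related work

**Stochastic saddle points and variational inequalities.** Stochastic mirror descent and mirror-prox bound the strong gap in terms of a strongly convex potential (Nemirovski et al., 2009; Juditsky et al., 2011). In general geometries, online methods are governed by the sequential Rademacher complexity (Srebro et al., 2011; Rakhlin et al., 2015), which can be arbitrarily larger than $R_n$. Stability arguments readily control the weak gap, in which the comparator is fixed before sampling. The strong gap has needed further assumptions (Zhang et al., 2021; Ozdaglar et al., 2022) or recursive strongly convex regularization (Bassily et al., 2023, 2024). We know of no earlier bound on the strong gap in terms of $R_n$ alone.

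**Stochastic convex optimization.** When $Y$ is a single point, the problem is one of minimization. Empirical minimizers can already fail there (Shalev-Shwartz et al., 2009; Feldman, 2016; Burla and Livni, 2026). The closest general-norm result is due to Carmon et al. (2023). They show that empirical minimizers need $\tilde O(d/\varepsilon)$ samples beyond the sample complexity of linear losses. In minimization the best comparator does not depend on the output, so the weak and strong gaps coincide. Our subject is the case in which they differ.

**Bagging.** Larsen (2023) proved that bagging is an optimal PAC learner. Soloff et al. (2024a,b) proved that it stabilizes any bounded algorithm, with dimension-free bounds in Hilbert space. Our Lemma 4.1 is a version of their estimate for an arbitrary seminorm. Its proof uses their comparison of bags that contain and omit a point. It also freezes one witness for each omitted point, as Hanneke and Shaeiri (2026) do for robust classification; see also the leave-one-out analysis of Montasser (2026).

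The new step is Lemma 2.2, which handles a data-dependent comparator by averaging optimality certificates over out-of-bag points. These certificates are close to those of Nemirovski et al. (2010). Resampling plays a role similar to that of the heat semigroup in the dimension-free Pisier inequality of Ivanisvili et al. (2020). For deviations we use the averaging argument of Hoeffding (1963). Aden-Ali et al. (2023) give a different route from leave-one-out bounds to high-probability bounds.

### Paper overview

Section 2 defines the model and the estimator, and decomposes the gap. Section 3 treats Euclidean saddle points. Section 4 contains the general theorem and its consequences for games. Section 5 gives extensions, and Section 6 lists open questions. Proofs are in the appendix.

**Notation.** The sets $W,G\subset\mathbb R^d$ are nonempty, compact and convex, and $G=-G$. We write
$$
\|v\|_G=\max_{g\in G}\langle g,v\rangle,\qquad h(v)=\max_{w\in W}\langle v,w\rangle,\qquad \Delta=\max_{w,w'\in W}\|w-w'\|_G .
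$$
For a nonnegative vector $b$, let $R(b)=\sup_{g_j\in G}\mathbb E\,h(\sum_j\sigma_jb_jg_j)$. Thus $R_n=R(1/n,\dots,1/n)$. The symbol $\mathbb E_z$ averages over a fresh observation, and $[n]=\{1,\dots,n\}$.

To avoid measurability conditions, we take observations and resampling weights to range over countable sets. The proofs apply to general spaces whenever the maps involved are measurable.

## 2 Bagged equilibria

### 2.1 Monotone problems

We use the language of equilibrium problems (Blum and Oettli, 1994). The number $\ell(w,u;z)$ is the regret of a decision $w$ against a comparator $u$ on the observation $z$.

**Assumption 1 (Monotone regret).** For all $z$ and all $w,w',u\in W$, the map $\ell(\cdot,u;z)$ is convex, and
$$
|\ell(w,u;z)-\ell(w',u;z)|\le\|w-w'\|_G,\qquad \ell(w,w;z)=0,\qquad \ell(w,u;z)+\ell(u,w;z)\le0 .
$$

Given an i.i.d. sample $\mathcal D=(z_1,\dots,z_n)$, the learner tries to minimize
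$$
\mathrm{Gap}(w)=\sup_{u\in W}\mathbb E_z\,\ell(w,u;z).
$$
This function is convex, is 1-Lipschitz for $\|\cdot\|_G$, and takes values in $[0,\Delta]$.

**Example 1 (Saddle points).** Let $W=X\times Y$ and $G=G_X\times G_Y$. Let $f(x,y;z)$ be convex and 1-Lipschitz for $\|\cdot\|_{G_X}$ in $x$, and concave and 1-Lipschitz for $\|\cdot\|_{G_Y}$ in $y$. Put
$$\ell((x,y),(x',y');z)=f(x,y';z)-f(x',y;z).$$
Then $\mathrm{Gap}$ is the duality gap, and $R_n$ is the sum of the complexities (1) of $(X,G_X)$ and $(Y,G_Y)$.

**Example 2 (Variational inequalities).** Let $H(\cdot;z):W\to G$ be a monotone operator, not necessarily continuous. Put $\ell(w,u;z)=\langle H(u;z),w-u\rangle$. Then $\mathrm{Gap}$ is the usual gap function of the mean operator.

Both examples contain the linear problems $\ell(w,u;z)=\langle g(z),w-u\rangle$ with $g(z)\in G$.

### 2.2 Bagged solutions

A *profile* is a vector $p=(p_1,\dots,p_k)$ of positive weights summing to one, with $k\le n$. Let $\mathbf z=(\zeta_1,\dots,\zeta_k)$ be a tuple of observations and let $\rho\ge0$. We call $w\in W$ a *$\rho$-solution* for $(p,\mathbf z)$ if there are affine functions $a_1,\dots,a_k$, with slopes in $G$, such that
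$$
\ell(w,u;\zeta_j)\le a_j(u)\quad(j\in[k]),\qquad \sum_jp_ja_j(u)\le\rho,\qquad\text{for all }u\in W. \tag{2}
$$
The next lemma shows that this is a familiar notion.

**Lemma 2.1.** *Under Assumption 1, the following hold.*

1. *A 0-solution always exists.*
2. *In Example 1, $w$ is a $\rho$-solution if and only if its duality gap for $\sum_jp_jf(\cdot,\cdot;\zeta_j)$ is at most $\rho$.*
3. *In Example 2, $w$ is a $\rho$-solution if $\langle\sum_jp_jH(w;\zeta_j),w-u\rangle\le\rho$ for all $u\in W$.*

**Assumption 2 (Solver).** For every $(p,\mathbf z)$, the solver returns a $\rho$-solution $w_p(\mathbf z)$.

The solver may break ties in any way. It does not have to compute the certificates $a_j$, which appear only in the analysis.

To form a bag, draw a uniformly random ordered tuple $I=(i_1,\dots,i_k)$ of distinct indices in $[n]$, and set $z_I=(z_{i_1},\dots,z_{i_k})$. The bagged solution with $B$ independent bags and its limit as $B\to\infty$ are
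$$
\hat w^B=\frac1B\sum_{b=1}^Bw_p(z_{I_b}),\qquad \bar w=\bar w(\mathcal D)=\mathbb E_I\,w_p(z_I).
$$
*Half-sampling* is the profile with $k=\lceil n/2\rceil$ equal weights.

### 2.3 Gap, sensitivity, and out-of-bag error

Fix a profile. For each tuple $\mathbf z$, fix certificates $a_j[\mathbf z]$ for $w_p(\mathbf z)$. Lower each intercept as far as the first inequality in (2) allows. Since $|\ell|\le\Delta$ and $a_j[\mathbf z]$ varies by at most $\Delta$ on $W$, this gives
$$
-\Delta\le a_j[\mathbf z]\le2\Delta\quad\text{on }W. \tag{3}
$$

Write $z_I^{j\leftarrow z}$ for the tuple $z_I$ with its $j$-th entry replaced by $z$. The *sensitivity* $\psi$ measures how far the ensemble moves when $z$ is forced into every bag:
$$
\bar w(\mathcal D;z)=\sum_jp_j\,\mathbb E_I\,w_p(z_I^{j\leftarrow z}),\qquad \psi(\mathcal D;z)=\|\bar w(\mathcal D;z)-\bar w(\mathcal D)\|_G .
$$
The same definitions apply to any dataset with at least $k$ entries.

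Let $I_{-j}=\{i_l:l\ne j\}$. There are $q=n-k+1$ indices outside this set. The *out-of-bag error* is
$$
O_{j,I}=\max_{u\in W}\Big\{\mathbb E_z\,a_j[z_I^{j\leftarrow z}](u)-\frac1q\sum_{i\notin I_{-j}}a_j[z_I^{j\leftarrow z_i}](u)\Big\}.
$$

**Lemma 2.2 (Gap decomposition).** *Under Assumptions 1 and 2, every dataset $\mathcal D$ satisfies*
$$
\mathrm{Gap}(\bar w)\le\rho+\mathbb E_z\,\psi(\mathcal D;z)+\sum_jp_j\,\mathbb E_I\,O_{j,I}.
$$

The supremum over comparators now appears only in $O_{j,I}$. Given the observations indexed by $I_{-j}$, that term is the deviation of an average of $q$ i.i.d. *affine* functions. This is why only linear complexity enters the bounds.

## 3 A warm-up: Euclidean saddle points

In this section we consider Example 1 with $X,Y,G_X,G_Y$ all Euclidean unit balls, in any dimension.

### 3.1 Few solutions or disjoint blocks do not suffice

**Proposition 3.1.** *Fix $n$.*

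1. *There are a bilinear problem and an exact solver for which every average of $B$ subsample solutions has gap at least $1/(2\sqrt B)$.*
2. *Split the sample into $B\le n$ disjoint blocks of size $\lfloor n/B\rfloor$ and average the block solutions. For some problem and some exact solver, the expected gap is at least $n^{-1/4}/7$.*

The case $B=1$ shows that one empirical saddle point can have constant gap. To reach the rate $n^{-1/2}$, an ensemble needs both many members and large subsamples, so the subsamples must overlap.

### 3.2 Bagging attains the optimal rate

**Theorem 3.2 (Bagging in Euclidean geometry).** *Under Assumptions 1 and 2, half-sampling satisfies*
$$
\mathbb E\,\mathrm{Gap}(\hat w^B)\le\rho+\frac{12}{\sqrt n}+\frac2{\sqrt B}.
$$

The term in $B$ is necessary by Proposition 3.1. The term in $n$ is necessary for every estimator by Theorem 4.3 below.

## 4 General geometry

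### 4.1 The minimax rate

We first bound the sensitivity. The bound holds for every dataset and uses no optimality property of the solver.

**Lemma 4.1.** *Let $p$ be a profile of length $k$, and let $\mathcal E=(z_1,\dots,z_N)$ with $N>k$. Write $\mathcal E^{-i}$ for $\mathcal E$ without its $i$-th entry. Then*
$$
\frac1N\sum_{i=1}^N\psi(\mathcal E^{-i};z_i)\le2\Big\lceil\frac{k}{N-k}\Big\rceil R(p).
$$

Together with Lemma 2.2, this gives our main result.

**Theorem 4.2 (Bagging in general geometry).** *Under Assumptions 1 and 2, half-sampling satisfies*
$$
\mathbb E\,\mathrm{Gap}(\bar w)\le\rho+2R_{\lceil n/2\rceil}+2R_{\lfloor n/2\rfloor+1}\le\rho+8R_n .
$$
*Using $B$ bags adds at most $\Delta\sqrt{d/B}$, which is at most $4R_n$ when $B\ge dn$.*

**Theorem 4.3 (Minimax rate).** *Fix $(W,G)$ and any class of problems that satisfy Assumption 1 and include the linear problems, such as Example 1 or Example 2. Then*
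$$
\frac{R_n}{6}\le\inf_{\hat w}\ \sup_{\text{problems}}\ \mathbb E\,\mathrm{Gap}(\hat w)\le8R_n ,
$$
*where the infimum is over all estimators based on $n$ observations, including randomized ones.*

The solvers in parts 2 and 3 of Lemma 2.1 make no use of $G$. One estimator is therefore optimal for all gradient sets at once.

### 4.2 Zero-sum matrix games

Let $X$ and $Y$ be probability simplices, and let $f(x,y;z)=x^\top A_zy$. Suppose the columns of every $A_z$ lie in a set $\mathcal C_1$ and its rows lie in a set $\mathcal C_2$.

For binary matrices, each row action $s$ defines a function $c\mapsto c_s$ on $\mathcal C_1$. Let $v_1$ be the VC dimension of this family of functions, and define $v_2$ in the same way on $\mathcal C_2$. For real matrices with ordered actions, define the *variation* of $g\in\mathbb R^K$ as $|g_K|+\sum_{s<K}|g_s-g_{s+1}|$.

**Corollary 4.4.** *Average exact equilibria of $B=n$ half-sample games. Then:*

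1. *For binary matrices, $\mathbb E\,\mathrm{Gap}(\hat w^B)\le C\sqrt{(v_1+v_2)/n}$, where $C$ is universal.*
2. *If all rows and columns have variation at most $V$, then $\mathbb E\,\mathrm{Gap}(\hat w^B)\le40V/\sqrt n$.*

A unimodal vector in $[0,1]^K$ has variation at most 2, so part 2 covers the example in the introduction.

Neither bound follows from uniform convergence. The appendix gives a binary game with $v_1,v_2\le1$ and $V=2$ in which an empirical equilibrium has gap at least $1/2$. Part 2 does not follow from worst-case regret bounds either, since thresholds on $[K]$ have Littlestone dimension of order $\log K$ (Ben-David et al., 2009).

### 4.3 General-sum samples

In a zero-sum game, the hypothesis of part 2 says that each player's loss has bounded variation in that player's own action. We now keep this hypothesis and drop the zero-sum condition on the samples.

Consider symmetric games in which a player who uses $s$ against $t$ loses $A_z(s,t)$, and let $\bar A=\mathbb EA_z$. For a distribution $\mu$ on pairs of actions, the total incentive to deviate is
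$$
\mathrm{Reg}(\mu)=\max_{s'}\mathbb E_\mu[\bar A(s,t)-\bar A(s',t)]+\max_{t'}\mathbb E_\mu[\bar A(t,s)-\bar A(t',s)].
$$
An $\varepsilon$-coarse correlated equilibrium has $\mathrm{Reg}(\mu)\le2\varepsilon$.

**Theorem 4.5.** *For every $n$, there are a number of actions $K$ and a finite family of distributions on $K\times K$ matrices with the following properties.*

1. *Every column of every sampled matrix has variation at most 5.*
2. *Every mean game is zero-sum, that is, $\bar A=-\bar A^\top$.*
3. *Every learner with $n$ observations has $\mathbb E\,\mathrm{Reg}(\hat\mu)\ge1/2$ under some member of the family.*

Thus monotonicity of the sampled problems cannot be weakened to monotonicity of their mean.

## 5 Extensions

### 5.1 High probability and the classical bootstrap

We now let each bag draw its own random profile $p$, independently of the data. The limit $\bar w$ then averages over $p$ as well as $I$. This covers the exchangeably weighted bootstrap (Præstgaard and Wellner, 1993).

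**Assumption 3 (Weights).** For some $\kappa\ge1$, the profile $p$ and its length $k$ satisfy
$$n\,\mathbb E\|p\|_2^2\le\kappa^2,\qquad \mathbb P(k>3n/4)\le\kappa/\sqrt n .$$

Half-sampling satisfies this with $\kappa=\sqrt2$. The classical bootstrap, with $n$ draws with replacement, satisfies it with $\kappa=6$; see Section S.5.

**Theorem 5.1.** *Under Assumptions 1–3, $\mathbb E\,\mathrm{Gap}(\bar w)\le\rho+60\kappa R_n$. Moreover, with probability at least $1-\delta$,*
$$
\mathrm{Gap}(\bar w)\le\rho+60\kappa R_n+9\Delta\sqrt{\frac{\log(1/\delta)}n}.
$$

The deviation term has the right order. By Lemma S.2, if $e^{-n}/4\le\delta<1/4$, then every estimator has gap at least $(\Delta/4)\sqrt{\log(1/(4\delta))/n}$ with probability at least $\delta$ on some linear problem.

### 5.2 Unbounded gradients

**Theorem 5.2.** *In Assumption 1, replace $\|w-w'\|_G$ by $L(z)\|w-w'\|_G$. In (2), let the slope of $a_j$ lie in $L(\zeta_j)G$. If $\bar L^2=\mathbb EL(z)^2<\infty$, then half-sampling satisfies*
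$$
\mathbb E\,\mathrm{Gap}(\bar w)\le\rho+23\,\bar LR_n .
$$

The estimator needs neither clipping nor knowledge of $\bar L$.

## 6 Conclusions and discussions

**Summary.** When every sampled problem is monotone, learning an equilibrium has the same minimax rate as learning with linear losses, and bagging any empirical solver attains it. The proof inserts the test point into the bags and then evaluates the resulting certificates on out-of-bag data.

**Number of bags.** Order $n$ bags are necessary and sufficient in the Euclidean case, and they suffice for matrix games. In general we use $dn$. We do not know the optimal number of solver calls for a given geometry when the subsamples may be chosen adaptively.

**General-sum games.** Theorem 4.5 is qualitative, since $K$ grows as a tower in $n$. Multiplicative weights gives a coarse correlated equilibrium from $O(\log K)$ samples at constant accuracy. The true dependence on $K$ remains open.

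# Appendix

The standard results (P1)–(P6) used below are stated in Section S.6.

## S.1 Basics

**Lemma S.1.**

1. *If $m\le n$, then $mR_m\le nR_n$. Also $R_{2n}\le R_n$.*
2. *$R_{3n}\ge R_n/2$ and $\Delta\le4\sqrt n\,R_n$.*
3. *If $b\ge0$ has at most $n$ entries, then $R(b)\le4\sqrt n\,\|b\|_2R_n$.*
4. *If $g_1,\dots,g_m$ are i.i.d. in $G$, then $\mathbb E\,h\big(\pm(\frac1m\sum_ig_i-\mathbb Eg_1)\big)\le2R_m$ for either sign.*

*Proof.* Part 1 holds because $0\in G$ and $h$ is subadditive.

For parts 2 and 3, let the $S_j$ be independent, with $S_j$ a sum of $m_j$ independent signs. Put $\mu_j=\mathbb E|S_j|$ and $M=\sum_jm_j$. By Hölder's inequality,
$$\mu_j\ge(\mathbb ES_j^2)^{3/2}(\mathbb ES_j^4)^{-1/2}\ge\sqrt{m_j/3}.$$
The variable $S_j$ has the law of $\sigma_j|S_j|$ with an independent sign $\sigma_j$. So for any $g_j\in G$, Jensen's inequality gives
$$
\mathbb E\,h\Big(\sum_j\sigma_j\mu_jg_j\Big)\le\mathbb E\,h\Big(\sum_jS_jg_j\Big)\le MR_M. \tag{S.1}
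$$

Take $n$ terms with $m_j=3$, so that $\mu_j=3/2$. Then (S.1) gives $\frac32nR_n\le3nR_{3n}$. Next take one term with $m_1=n$ and $h(g_1)+h(-g_1)=\Delta$. Then (S.1) gives $\sqrt{n/3}\,\Delta/2\le nR_n$. This proves part 2.

For part 3, discard the zero entries of $b$. Set $m_j=\lceil nb_j^2/\|b\|_2^2\rceil$ and $c=\|b\|_2\sqrt{3/n}$. Then $M\le2n$ and $b_j\le c\mu_j$. Apply (S.1) to the vectors $b_jg_j/(c\mu_j)\in G$. With part 1, this gives $R(b)\le2ncR_n=2\sqrt{3n}\,\|b\|_2R_n$.

For part 4, let the $g_i'$ be independent copies of the $g_i$. By Jensen's inequality and symmetry, the expectation is at most $\mathbb E\,h(\frac1m\sum_i\sigma_i(g_i-g_i'))$. Now use $(g_i-g_i')/2\in G$. ∎

**Lemma S.2.** *Choose $g\in G$ with $h(g)+h(-g)=\Delta$, and let $0<\beta\le1/2$. Let $\ell(w,u;z)=z\langle g,w-u\rangle$, where $z\in\{-1,1\}$ has mean $\pm\beta$ under $\mathbb P_\pm$. Every estimator $\hat w$ based on $m$ observations satisfies*
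$$
\mathbb P_+\big(\mathrm{Gap}_+(\hat w)\ge\beta\Delta/2\big)+\mathbb P_-\big(\mathrm{Gap}_-(\hat w)\ge\beta\Delta/2\big)\ge\tfrac12e^{-4m\beta^2}.
$$

*Proof.* The two gaps sum to $\beta\Delta$ at every $w$. The divergence per observation is $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. Apply (P2) to the event $\{\mathrm{Gap}_+(\hat w)\ge\beta\Delta/2\}$. ∎

**Lemma S.3.** *A convex function $\varphi$ on $W$ that is 1-Lipschitz for $\|\cdot\|_G$ has a subgradient in $G$ at every point of $W$.*

*Proof.* The function $v\mapsto\min_{w\in W}\{\varphi(w)+\|v-w\|_G\}$ is a convex 1-Lipschitz extension of $\varphi$ to $\mathbb R^d$. Each of its subgradients $g$ satisfies $\langle g,v\rangle\le\|v\|_G$ for all $v$, and hence lies in $G$. ∎

## S.2 Proofs for Section 2

### Proof of Lemma 2.1

*Part 1.* Given $w_t\in W$, let $g_{t,j}\in G$ be a subgradient of $\ell(\cdot,w_t;\zeta_j)$ at $w_t$. By Assumption 1,
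$$
\ell(w_t,u;\zeta_j)\le-\ell(u,w_t;\zeta_j)\le\langle g_{t,j},w_t-u\rangle .
$$
Generate $w_1,\dots,w_T$ by online gradient descent on the vectors $\sum_jp_jg_{t,j}$. By convexity and (P3), their average satisfies (2) with
$$a_j(u)=\frac1T\sum_t\langle g_{t,j},w_t-u\rangle,\qquad \rho=O(T^{-1/2}).$$
The averages, slopes and intercepts lie in compact sets, and $\ell$ is continuous in its first argument. A convergent subsequence as $T\to\infty$ therefore gives a 0-solution.

*Part 2.* The function $\varphi_j(u)=\ell(w,u;\zeta_j)$ is concave and 1-Lipschitz for $\|\cdot\|_G$. Let $c_j(g)=\max_{u\in W}\{\varphi_j(u)-\langle g,u\rangle\}$, which is convex and continuous in $g$. Then $c_j(g)+\langle g,\cdot\rangle$ is the smallest affine majorant of $\varphi_j$ with slope $g$. By Lemma S.3, $\varphi_j(u)=\min_{g\in G}\{c_j(g)+\langle g,u\rangle\}$. Hence (P4) gives
$$
\min_{g_1,\dots,g_k\in G}\ \max_{u\in W}\sum_jp_j\{c_j(g_j)+\langle g_j,u\rangle\}=\max_{u\in W}\sum_jp_j\varphi_j(u).
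$$
The left side is the least $\rho$ for which (2) can hold. The right side is the empirical duality gap.

*Part 3.* Take $a_j(u)=\langle H(w;\zeta_j),w-u\rangle$ and use monotonicity. ∎

### Proof of Lemma 2.2

Fix $u\in W$ and an observation $z$. We apply, in turn, the Lipschitz property, convexity, and the certificate of the position occupied by $z$:
$$
\begin{aligned}
\ell(\bar w,u;z)&\le\psi(\mathcal D;z)+\ell(\bar w(\mathcal D;z),u;z)\\
&\le\psi(\mathcal D;z)+\sum_jp_j\,\mathbb E_I\,\ell\big(w_p(z_I^{j\leftarrow z}),u;z\big)\\
&\le\psi(\mathcal D;z)+\sum_jp_j\,\mathbb E_I\,a_j[z_I^{j\leftarrow z}](u).
\end{aligned}
$$
Average over $z$ and use the definition of $O_{j,I}$:
$$
\mathbb E_z\ell(\bar w,u;z)\le\mathbb E_z\psi(\mathcal D;z)+\sum_jp_j\mathbb E_IO_{j,I}+\sum_jp_j\,\mathbb E_I\frac1q\sum_{i\notin I_{-j}}a_j[z_I^{j\leftarrow z_i}](u).
$$
Given the other entries of $I$, the index $i_j$ is uniform outside $I_{-j}$. Redrawing it from this distribution leaves the law of $I$ unchanged. The last sum therefore equals
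$$\mathbb E_I\sum_jp_j\,a_j[z_I](u),$$
which is at most $\rho$ by (2). The resulting bound does not depend on $u$, so we may take the supremum over $u$. ∎

## S.3 Proofs for Section 3

### Proof of Proposition 3.1

*Part 1.* Let $z$ be uniform on $[2n]$. Index the coordinates by the sets $T\subset[2n]$ with $|T|\le n$, and put
$$
f(x,y;z)=\sum_{T:\,z\notin T}x_Ty_T. \tag{S.2}
$$
Its matrix is diagonal with entries in $\{0,1\}$, so $f$ is 1-Lipschitz in each argument.

On a subsample whose set of values is $T$, let the solver return $(e_T,0)$. This pair has empirical gap zero. The diagonal entries of the mean matrix are at least $1/2$, so $\mathrm{Gap}(x,0)\ge\|x\|_2/2$. An average of $B$ standard basis vectors has norm at least $B^{-1/2}$.

*Part 2.* Let $m=\lfloor n/B\rfloor$. In dimension one, take $f(x,y;z)=zx$, where $z$ is a sign with mean $\beta=1/(2\sqrt m)$. Let the solver return $y=0$ and $x=-\operatorname{sign}(\text{block mean})$, with $\operatorname{sign}0=0$.

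Apply Lemma S.2 to the variable $x$, for which $\Delta=2$. By symmetry of the solver, the two probabilities in that lemma are equal. Each block solution therefore has expected gap at least
$$\frac{\beta}{4e}\ge\frac{1}{8e}\sqrt{\frac Bn}.$$
The gap is affine in $x$, so the average has the same expected gap.

The larger of this bound and the bound in part 1 is at least their geometric mean, $n^{-1/4}/(4\sqrt e)\ge n^{-1/4}/7$. ∎

### Proof of Theorem 3.2

We specialize Theorem 4.2, which is proved below. Here $R_m\le2/\sqrt m$, so $\mathbb E\,\mathrm{Gap}(\bar w)\le\rho+8\sqrt{2/n}$.

Given the data, each of the two components of $\hat w^B$ is an average of $B$ i.i.d. vectors in the unit ball. Hence $\mathbb E\|\hat w^B-\bar w\|_G\le2/\sqrt B$. The claim follows because the gap is 1-Lipschitz. ∎

## S.4 Proofs for Section 4

### Proof of Lemma 4.1

For each $i$, choose $g_i\in G$ such that
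$$\psi(\mathcal E^{-i};z_i)=\langle g_i,\bar w(\mathcal E^{-i};z_i)-\bar w(\mathcal E^{-i})\rangle.$$
These vectors depend only on $\mathcal E$.

Let $\pi$ be a uniform permutation of $[N]$, and put $w_\pi=w_p(z_{\pi(1)},\dots,z_{\pi(k)})$. For every position $l>k$,
$$
\bar w(\mathcal E^{-i};z_i)=\sum_{j\le k}p_j\,\mathbb E[w_\pi\mid\pi(j)=i],\qquad \bar w(\mathcal E^{-i})=\mathbb E[w_\pi\mid\pi(l)=i].
$$
Each conditioning event has probability $1/N$. So for any choice of positions $l(j)>k$,
$$
\frac1N\sum_i\psi(\mathcal E^{-i};z_i)=\mathbb E\Big\langle\sum_{j\le k}p_j\big(g_{\pi(j)}-g_{\pi(l(j))}\big),w_\pi\Big\rangle. \tag{S.3}
$$

Partition $[k]$ into $\lceil k/(N-k)\rceil$ groups of size at most $N-k$. Choose $l(\cdot)$ to be injective on each group. Since $w_\pi\in W$, a group $Q$ contributes to (S.3) at most
$$
\mathbb E\,h\Big(\sum_{j\in Q}p_j\big(g_{\pi(j)}-g_{\pi(l(j))}\big)\Big).
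$$
The pairs $\{j,l(j)\}$ with $j\in Q$ are disjoint, and swapping any of them preserves the law of $\pi$. We may therefore multiply the summands by independent signs. Half of each difference lies in $G$, and we may use $0\in G$ for the indices outside $Q$. So each group contributes at most $2R(p)$. ∎

### Proof of Theorem 4.2

Here $k=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor+1\ge k$. We bound the two random terms in Lemma 2.2.

For the sensitivity, append a fresh observation to $\mathcal D$. By exchangeability, $\mathbb E\,\psi(\mathcal D;z)$ is the expectation of the average in Lemma 4.1 with $N=n+1$. Since $N-k=q\ge k$, it is at most $2R_k$.

For the out-of-bag error, fix $j$ and $I$, and condition on the observations indexed by $I_{-j}$. For $i\notin I_{-j}$, write $a_j[z_I^{j\leftarrow z_i}](u)=c_i+\langle g_i,u\rangle$. The $q$ pairs $(c_i,g_i)$ are conditionally i.i.d., with the same law as the pair $(c,g)$ produced by a fresh observation. Thus
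$$
O_{j,I}=\Big(\mathbb Ec-\frac1q\sum_ic_i\Big)+h\Big(\mathbb Eg-\frac1q\sum_ig_i\Big). \tag{S.4}
$$
The first term has conditional mean zero. The second has conditional mean at most $2R_q$, by Lemma S.1(4).

Lemma 2.2 now gives $\mathbb E\,\mathrm{Gap}(\bar w)\le\rho+2R_k+2R_q$. Both $k$ and $q$ lie in $[n/2,n]$, so $R_k,R_q\le2R_n$ by Lemma S.1(1).

For finite $B$, let $|\cdot|$ be the Euclidean seminorm given by (P5). The bags are i.i.d. given the data, so
$$
\mathbb E\|\hat w^B-\bar w\|_G^2\le\frac1B\,\mathbb E\,|w_p(z_I)-\bar w|^2\le\frac{d\Delta^2}B .
$$
Use the Lipschitz property of the gap and $\Delta\le4\sqrt nR_n$. ∎

### Proof of Theorem 4.3

The upper bound is Theorem 4.2 with the 0-solutions of Lemma 2.1.

For the lower bound we use the standard random-sign argument. Let $N=3n$, fix $g_1,\dots,g_N\in G$, and draw signs $\sigma_1,\dots,\sigma_N$. An observation is a pair $(i,\sigma_i)$ with $i$ uniform on $[N]$, and its regret function is $\sigma_i\langle g_i,w-u\rangle$. With $m_\sigma=\frac1N\sum_i\sigma_ig_i$, we have
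$$\mathrm{Gap}(w)=\langle m_\sigma,w\rangle+h(-m_\sigma).$$

Let $Q$ be the set of observed indices. It is independent of the signs, and $|Q|\le n$. Given $Q$, the unobserved signs are independent of $\hat w$. Hence
$$
\mathbb E\langle m_\sigma,\hat w\rangle=\frac1N\mathbb E\Big\langle\sum_{i\in Q}\sigma_ig_i,\hat w\Big\rangle\ge-\frac1N\mathbb E\,h\Big(-\sum_{i\in Q}\sigma_ig_i\Big)\ge-\frac{R_n}3 .
$$
Choose the $g_i$ to attain $R_{3n}$. The expected gap, averaged over $\sigma$, is then at least $R_{3n}-R_n/3$. By Lemma S.1(2), this is at least $R_n/6$. ∎

### Proof of Corollary 4.4

Let $G_X$ and $G_Y$ be the closed convex hulls of $\pm\mathcal C_1$ and $\pm\mathcal C_2$. Write $\bar A=\mathbb EA_z$, $\hat w^B=(\hat x,\hat y)$ and $\bar w=(\bar x,\bar y)$. By bilinearity,
$$
\mathrm{Gap}(\hat w^B)\le\mathrm{Gap}(\bar w)+\max_{y\in Y}\langle\bar A^\top(\hat x-\bar x),y\rangle+\max_{x\in X}\langle-\bar A(\hat y-\bar y),x\rangle .
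$$
Let $(x_b,y_b)$ be the solution on bag $b$. Given the data, the vectors $(-\bar Ay_b,\bar A^\top x_b)$ are i.i.d. in $G$. By Lemma S.1(4), the last two terms have total mean at most $2R_B$. With $B=n$, Theorem 4.2 gives $\mathbb E\,\mathrm{Gap}(\hat w^B)\le10R_n$.

The expectation in (1) is convex in each $g_i$, and is unchanged when $g_i$ is replaced by $-g_i$. So it suffices to evaluate it on generators of the symmetric convex hull. Part 1 now follows from (P6).

For part 2, set $g_{K+1}=0$ and write $g=\sum_t(g_t-g_{t+1})\mathbf 1_{[t]}$. A vector of variation at most $V$ therefore lies in the convex hull of the vectors $\pm V\mathbf 1_{[t]}$. For $g_i=V\mathbf 1_{[t_i]}$, sort the $t_i$ in decreasing order. Each coordinate of $\sum_i\sigma_ig_i$ is then $V$ times a partial sum of a simple random walk. Doob's $L^2$ inequality bounds the expected maximum by $2V\sqrt n$. Adding the two players gives $R_n\le4V/\sqrt n$. ∎

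For the example mentioned after the corollary, play the game (S.2) on simplices. Each row and each column has at most one nonzero entry, so $v_1,v_2\le1$ and $V=2$. There are at most $4^n$ actions. If $T$ is the set of observed values, then $(e_T,e_T)$ is an empirical equilibrium, and its population gap is at least $1/2$.

### Proof of Theorem 4.5

**Actions and labels.** Let $J=2^{n+1}$. For $j=J,J-1,\dots,1$, define recursively
$$
\Lambda_j=\{\star\}\cup\{(l,c):j<l\le J,\ c\in[M_l]\},\qquad K_j=\prod_{l=j+1}^JM_l,\qquad M_j=4(2|\Lambda_j|)^{nK_j}.
$$
Also set $\Lambda_{J+1}=\{\star\}$. The actions are the strings in $[M_1]\times\dots\times[M_J]$, in lexicographic order.

For an action $t$ and a label, define a column by
$$
v_{t,(j,c)}(s)=1-\mathbf 1\{s_{<j}=t_{<j}\}-\mathbf 1\{s_{<j}=t_{<j},\ s_j=c\},\qquad v_{t,\star}(s)=1-\mathbf 1\{s=t\}.
$$
The strings with a given prefix form an interval, and these columns take values in $[-1,1]$. Each column therefore has variation at most 5.

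**The distributions.** The family is indexed by a hidden action $\alpha$. For $t\ne\alpha$, let $j(t)$ be the first position at which $t$ and $\alpha$ differ, and call $(j(t),\alpha_{j(t)})$ the true label of $t$. Set $j(\alpha)=J+1$, with true label $\star$. Under the true label, the column of $t$ is
$$s\mapsto\operatorname{sign}(j(t)-j(s)).$$

To draw one observation, first *erase* each level in $[J+1]$ independently with probability $1/2$. Then assign a signed label $(\epsilon_t,\tau_t)$ to each action $t$, independently given the erasures:

- If level $j(t)$ is not erased, use the sign $+1$ and the true label.
- If it is erased, draw uniformly from $\{-1,1\}\times\Lambda_{j(t)}$.

The observation $z$ is the list of signed labels, and $A_z(s,t)=\epsilon_tv_{t,\tau_t}(s)$. Erased columns have mean zero, so
$$\bar A(s,t)=\tfrac12\operatorname{sign}(j(t)-j(s)).$$
This proves properties 1 and 2.

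**An equilibrium reveals the hidden action.** We have $\bar A(\alpha,t)=-\frac12\mathbf 1\{t\ne\alpha\}$. Let both players deviate to $\alpha$. Since $\bar A$ is antisymmetric,
$$
\mathrm{Reg}(\mu)\ge\tfrac12\mu(s\ne\alpha)+\tfrac12\mu(t\ne\alpha).
$$
Draw a pair from the learner's output $\hat\mu$, and let $\hat\alpha$ be one of its two components, chosen uniformly. Then $\mathbb E\,\mathrm{Reg}(\hat\mu)\ge\mathbb P(\hat\alpha\ne\alpha)$.

**The hidden action cannot be guessed.** Let $\alpha$ be uniform. With probability at least $1-(1-2^{-n})^J\ge1-e^{-2}$, some level $j\le J$ is erased in all $n$ observations. Condition on an erasure pattern for which this happens, and let $j$ be the first such level. Condition also on all coordinates of $\alpha$ except $\alpha_j$. Then $\alpha_j$ is still uniform.

Let $Q_c$ be the conditional law of the data when $\alpha_j=c$. Under $Q_c$ all signed labels are independent, and they fall into three groups.

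- If $t_{<j}\ne\alpha_{<j}$, the law of the signed label of $t$ does not depend on $c$.
- If $t_{<j}=\alpha_{<j}$ and $t_j\ne c$, the signed label is uniform on $\{-1,1\}\times\Lambda_j$.
- The remaining $nK_j$ signed labels have $j(t)>j$, so they take values in $\{-1,1\}\times\Lambda_j$.

Let $Q_0$ be the law obtained by making the third group uniform as well. It does not depend on $c$, and
$$Q_c\le(2|\Lambda_j|)^{nK_j}Q_0=\frac{M_j}4\,Q_0 .$$
The conditional probability that $\hat\alpha_j=\alpha_j$ is therefore
$$
\frac1{M_j}\sum_cQ_c(\hat\alpha_j=c)\le\frac14\sum_cQ_0(\hat\alpha_j=c)=\frac14 .
$$
Hence $\mathbb P(\hat\alpha=\alpha)\le e^{-2}+1/4<1/2$. Some fixed $\alpha$ then has property 3. ∎

## S.5 Proofs for Section 5

### The classical bootstrap satisfies Assumption 3

The profile lists the nonzero multinomial counts divided by $n$. Thus $n\,\mathbb E\|p\|_2^2=2-1/n$.

For $n\ge6$ we have $(1-1/n)^n\ge1/3$, so $\mathbb Ek\le2n/3$. Changing one draw changes $k$ by at most 1, so $\operatorname{Var}k\le n/4$ by (P1). Markov's inequality gives
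$$\mathbb P(k>3n/4)\le\frac{12}{n}\,\mathbb E|k-\mathbb Ek|\le\frac6{\sqrt n}.$$
For $n<6$ this bound is trivial. ∎

### Proof of Theorem 5.1

First fix a profile $p$ with $k\le3n/4$, and write $\bar w_p$ for its bagged solution. Let $m=\lfloor7n/8\rfloor$. Then
$$k\le m<n,\qquad n-m\ge n/8,\qquad m+1-k>n/8,\qquad q>n/4 .$$

Let $C$ be a uniform $m$-element subset of $[n]$, and let $\mathcal D_C$ be the corresponding dataset. A uniform tuple from a uniform $C$ is a uniform tuple from $[n]$. By convexity of the seminorm,
$$\psi(\mathcal D;z)\le\mathbb E_C\,\psi(\mathcal D_C;z).$$
Define
$$
U_C=\mathbb E_z\psi(\mathcal D_C;z)-\frac1{n-m}\sum_{i\notin C}\psi(\mathcal D_C;z_i).
$$
If $i$ is uniform outside $C$, then $C\cup\{i\}$ is a uniform $(m+1)$-element set and $i$ is uniform within it. Lemma 4.1 with $N=m+1$ therefore gives, for every dataset,
$$
\mathbb E_C\frac1{n-m}\sum_{i\notin C}\psi(\mathcal D_C;z_i)\le12R(p).
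$$
Combine this with Lemma 2.2 and $R_q\le4R_n$ to get
$$
\mathrm{Gap}(\bar w_p)\le\rho+12R(p)+8R_n+\xi_p,\qquad \xi_p=\mathbb E_CU_C+\sum_jp_j\mathbb E_I(O_{j,I}-2R_q). \tag{S.5}
$$

Given $\mathcal D_C$, the variable $U_C$ is a centered average of $n-m$ independent terms of range at most $\Delta$. Given the observations indexed by $I_{-j}$, the variable $O_{j,I}$ has mean at most $2R_q$ by (S.4). By (3), it has bounded differences $3\Delta/q$. So for $\lambda\ge0$, (P1) gives
$$
\mathbb Ee^{\lambda U_C}\le e^{\lambda^2\Delta^2/n},\qquad \mathbb Ee^{\lambda(O_{j,I}-2R_q)}\le e^{9\lambda^2\Delta^2/(2n)}.
$$
By Jensen's inequality these bounds pass to averages, whatever the dependence between the terms. Since $e^{a+b}\le\frac12(e^{2a}+e^{2b})$, we obtain
$$
\mathbb E\xi_p\le0,\qquad \mathbb Ee^{\lambda\xi_p}\le e^{18\lambda^2\Delta^2/n}. \tag{S.6}
$$

For profiles with $k>3n/4$, put $\xi_p=0$ and use $\mathrm{Gap}(\bar w_p)\le\Delta$. Let $\xi=\mathbb E_p\xi_p$, which also satisfies (S.6). Convexity of the gap, (S.5) and Lemma S.1 give
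$$
\mathrm{Gap}(\bar w)\le\rho+48\kappa R_n+8R_n+\frac{\kappa\Delta}{\sqrt n}+\xi\le\rho+60\kappa R_n+\xi .
$$
Taking expectations proves the first claim. The Chernoff bound gives $\mathbb P(\xi>t)\le\exp(-nt^2/(72\Delta^2))$, which proves the second. ∎

### Proof of Theorem 5.2

The certificate for an observation $z$ now satisfies (3) with $L(z)\Delta$ in place of $\Delta$, so all terms are integrable. The proof of Lemma 2.2 goes through with $L(z)\psi(\mathcal D;z)$ in place of $\psi(\mathcal D;z)$.

For the sensitivity, repeat (S.3) with $N=n+1$, $l(j)=k+j$, and the vectors $L(z_i)g_i$. Note that $Lg-L'g'\in(L+L')G$ for $g,g'\in G$. The sign argument then bounds $\mathbb E[L(z)\psi(\mathcal D;z)]$ by $\mathbb ER(b)$, where
$$b_j=\frac{L(z_{\pi(j)})+L(z_{\pi(k+j)})}{k},\qquad j\in[k].$$
We have $\mathbb E\|b\|_2^2\le4\bar L^2/k\le8\bar L^2/n$. Lemma S.1(3) gives $\mathbb ER(b)\le8\sqrt2\,\bar LR_n$.

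For the out-of-bag error, symmetrize (S.4) with independent copies $z_i'$. This gives $\mathbb EO_{j,I}\le\mathbb ER(b)$, now with the $q$ entries $b_i=(L(z_i)+L(z_i'))/q$. Since $n/2\le q\le n$, the same bound $8\sqrt2\,\bar LR_n$ applies. Adding the two terms and using $16\sqrt2<23$ completes the proof. ∎

## S.6 Preliminary lemmas

**(P1) Bounded differences** (Boucheron et al., 2013). Let $Z$ be a function of $m$ independent variables that changes by at most $c$ when one variable changes. Then $\operatorname{Var}Z\le mc^2/4$ and $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2mc^2/8}$.

**(P2) Bretagnolle–Huber inequality** (Tsybakov, 2009). For probability measures $P,Q$ and any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

**(P3) Online gradient descent** (Zinkevich, 2003). Let $W\subset\mathbb R^d$ be compact and convex, and let the vectors $g_t$ be uniformly bounded and possibly chosen adaptively. Projected gradient descent with step size $T^{-1/2}$ satisfies $\max_{u\in W}\frac1T\sum_{t\le T}\langle g_t,w_t-u\rangle=O(T^{-1/2})$.

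**(P4) Minimax theorem.** For a continuous convex–concave function on a product of compact convex subsets of Euclidean spaces, the minimum and maximum may be interchanged.

**(P5) John's theorem.** For every seminorm $\|\cdot\|$ on $\mathbb R^d$, there is a positive semidefinite quadratic form $|\cdot|^2$ with $\|v\|\le|v|\le\sqrt d\,\|v\|$ for all $v$.

**(P6) VC bound** (Vershynin, 2018, Section 8.3). If a class $\mathcal F$ of binary functions has VC dimension $v$, then for any points $c_1,\dots,c_n$,
$$\mathbb E\sup_{\phi\in\mathcal F}\frac1n\sum_i\sigma_i\phi(c_i)\le C\sqrt{v/n},$$
where $C$ is universal.
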